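\documentclass[10pt,conference,compsocconf]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{algorithmic}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{asum}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{nota}{Notation}
\newtheorem{algo}{Algorithm}
\newtheorem{exam}{Example}

\begin{document}

\title{Collusion under Threats in Stable Marriage Problem:\\ All Strictly Strong Equilibrium Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Stable Marriage Game in which preferences are strict and known, girls are not strategic, and each boy commits to an order of proposals, possibly a self-harming one. A matching is enforceable if it is the outcome of a strictly strong Nash equilibrium: no coalition can help one of its members without hurting another. We determine all enforceable matchings. They are exactly the farsighted stable (efficiency-adjusted deferred acceptance) matchings of lists which are truthful down to each boy's partner and arbitrary below her. This also holds when girls have several slots. It follows that the true farsighted stable matching is the only one enforceable without threats, and that the best partner of a lone threat-maker equals that of a lone liar. In the one-to-one case, an agreement in which each boy proposes first to his assigned partner can be tested against all coalitions in linear time. Deciding whether a given one-to-one matching is enforceable takes polynomial time if at most one boy belongs to a blocking pair, and is NP-complete if two do.
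\end{abstract}

\section{Introduction}
In the stable marriage problem of Gale and Shapley \cite{GS}, the boys can often improve on the boy-optimal stable matching by colluding. Digulescu \cite{D} studies the collusion obtained by repeatedly removing a \textit{hopeless man}, the sole proposer to some girl, and calls it the farsighted stable matching. His argument for its uniqueness assumes that nobody threatens to harm himself. He also shows that a boy can gain by lying about his list, observes that such a lie is a disguised threat, and leaves the effect of threats open.

In this paper we ask the converse question: \textit{is every successful system of threats a disguised lie?} Suppose some threats hold a matching in place against every coalition. Must it be the farsighted stable matching of lists which are false only \textit{below} each boy's partner? The restriction is essential, since any matching can be produced by putting the partners on top. We show that the answer is yes. Thus the removal of hopeless men, designed for a game without threats, generates every strictly strong equilibrium outcome of the game with threats.

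\subsection{Prior work}
Dubins and Freedman \cite{DF} proved that no coalition of boys can make all its members better off than under truthful play. Huang \cite{H} showed how some can gain when others act as accomplices, by applying top trading cycles to the Gale-Shapley matching. The farsighted stable matching of \cite{D} is the boy-optimal element of the stable set of Wako \cite{W}. It is also the outcome of Kesten's efficiency-adjusted deferred acceptance when everyone consents \cite{K,B,TY}, and it can be computed in linear time \cite{FZ,D}.

The closest work is by Bando \cite{B}. He proved that this matching is the outcome of a strictly strong Nash equilibrium. He proved the same for a strict core allocation of an associated housing market, when one exists. These results exhibit particular equilibrium outcomes. As far as we know, the set of all such outcomes has not been described before.

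Troyan, Delacr\'etaz and Kloosterman \cite{TDK} dismiss a single boy's claim to a girl if the chain of displacements it starts ends by expelling him. Our notion of repelling adapts their idea to declared lists and subsets of boys. Nash equilibria with short lists were studied by Haeringer and Klijn \cite{HK}, and by Dur and Morrill \cite{DM}, who showed that two entries suffice for an equilibrium weakly improving on Gale-Shapley. Shirakawa \cite{S} showed that certain simple lies never pay under Kesten's mechanism.

\subsection{Overview of this paper}
The main result, in Section III, is the characterization of enforceable matchings. Its central step is a counting argument. Either the boys can be ordered so that each is deterred by his predecessors alone, or a ring of them can defect together, each vacating the place where another's punishment would have continued. Section IV derives the equivalence between one liar and one threat-maker.

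The last two technical sections treat the one-to-one case. Section V restates the characterization in terms of the temperatures of girls, and shows that the farsighted stable matching can require a list of linear length. Section VI determines how many accomplices make enforceability hard to decide.

\subsection{Motivation}
A clearinghouse which runs Gale-Shapley executes the submitted lists, including entries their authors would regret. Threats are therefore binding in such markets. Our results describe the outcomes which fully informed, coordinating applicants can sustain there.

\section{Preliminaries}
There is a set $B$ of $n$ boys and a finite set of girls. Girl $g$ has $q_g\ge1$ slots, with at least $n$ slots in total. The \textit{marriage model} of \cite{D} has $n$ girls with one slot each. An outside option can be represented by a girl with $n$ slots. A matching $\mu$ gives each boy $b$ at most one girl $\mu(b)$, within these limits. The \textit{load} of a girl is her number of partners.

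\subsection{Assumptions}
\begin{asum}
Each boy $b$ has a true strict list $P_b$ of all the girls. He cares only about his own partner, and being single is worst. Each girl $g$ has a fixed strict list of all the boys and always keeps the best $q_g$ proposals she has received. All these lists are known.
\end{asum}

\begin{asum}
Each boy commits to a list of distinct girls. Whenever he is free he proposes to the next girl on it, if there is one.
\end{asum}

A \textit{profile} $R$ consists of one list per boy. It is \textit{complete} if every list contains every girl. Its \textit{run} is the Gale-Shapley algorithm, with outcome $GS(R)$. A boy with a complete list never ends single, since the others cannot fill all the slots.

A profile is a \textit{strong equilibrium} if no nonempty coalition can change its lists so that all its members gain. It is \textit{strictly strong} if no coalition can change its lists so that some member gains and none loses. A matching is \textit{enforceable} if it is the outcome of a strictly strong equilibrium. Gains are measured by the true profile $P$.

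\subsection{Conventions}
\begin{nota}
$R_K$ is the profile $R$ with the lists of boys outside $K$ emptied. For an order $b_1,\dots,b_n$ of the boys, $K_k=\{b_1,\dots,b_k\}$. Following \cite{D}, $b\to g|c\to h$ means that $b$ proposes to $g$ and expels $c$, who then proposes to $h$. In examples, the unspecified ends of lists are arbitrary.
\end{nota}

Given a matching $\nu$, a girl is \textit{ahead of} $\nu(b)$ in $R_b$ if she is listed before $\nu(b)$. If $b$ is single or $\nu(b)$ is not listed, all listed girls count as ahead. The matching is \textit{stable for $R$} if it uses only listed pairs and, for every $b$, no girl ahead of $\nu(b)$ has a free slot or prefers $b$ to one of her partners. We use two classical facts.

\textbf{(A)} The proposals and the outcome of a run do not depend on the order in which free boys move \cite{MW,DF}. Hence, if each $R_b$ is a prefix of $R'_b$, a run of $R$ can be continued to a run of $R'$. Loads never decrease during a run.

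\textbf{(B)} $GS(R)$ is stable for $R$ \cite{GS}. All matchings stable for $R$ have the same single boys and the same loads \cite{GSo}. Hence deleting list entries which $GS(R)$ does not use changes neither the single boys nor the loads, because $GS(R)$ remains stable.

We also need the optimality argument of \cite{GS} in the following form (compare \cite{KM}).

\begin{lemm}\label{reject}
Let $\nu$ be stable for $R'$. Suppose that, for each boy $d$, every girl ahead of $\nu(d)$ in $R_d$ is also ahead of $\nu(d)$ in $R'_d$. Then in the run of $R$ nobody is rejected by his $\nu$-partner.
\end{lemm}
\begin{IEEEproof}
Consider the first such rejection, of $c$ by $h=\nu(c)$. She holds $q_h$ boys better than $c$, and one of them, $d$, has $\nu(d)\ne h$. He has not been rejected by $\nu(d)$. So $h$ is ahead of $\nu(d)$ in $R_d$, hence in $R'_d$, contradicting stability.
\end{IEEEproof}

\begin{defi}
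Let $R$ be complete. A boy is \textit{hopeless in $K$} if his partner in the run of $R_K$ rejects nobody. Starting from $K=B$, repeatedly choose a hopeless boy, record his partner and remove him from $K$. The recorded pairs form the \textit{farsighted stable matching} $F(R)$.
\end{defi}

This is well defined \cite{D,TY}, for the following reason. The last proposer of a run is hopeless. Removing a hopeless boy $b$ creates no new proposals, by (A). It lowers his partner's load, raises no load, and lowers the total load by exactly one. So a girl who rejected nobody loses no proposal except that of $b$. The other hopeless boys therefore stay hopeless with the same partners, and induction on $|K|$ shows that the choices are irrelevant. Slots are respected, since all boys recorded with a girl are among her proposers when the first of them is removed.

Reversing the removals, $F(R)=\mu$ iff some order has each $b_k$ hopeless in $K_k$ with partner $\mu(b_k)$. We call such an order a \textit{ladder} for $\mu$ under $R$.

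\begin{defi}
Let $\mu$ match every boy, and let $U_b$ be the set of girls whom $b$ truly prefers to $\mu(b)$.
\begin{itemize}
\item A \textit{pact} for $\mu$ is a complete profile in which each $b$ lists $\mu(b)$ first.
\item A \textit{bluff} for $\mu$ is a complete profile in which the list of each $b$ agrees with $P_b$ down to and including $\mu(b)$.
\item For a pact $Q$, the bluff $Q^+$ lists the girls worse than $\mu(b)$ in the order they have in $Q_b$.
\end{itemize}
\end{defi}

The outcome of a pact is $\mu$. The later entries of a list say what its owner will do if he is displaced.

\section{ENFORCEABLE MATCHINGS ARE THE FARSIGHTED STABLE MATCHINGS OF BLUFFS}
Fix a matching $\mu$ of all the boys. We first note that deterring each boy separately is not enough.

\begin{exam}
For $\{i,j\}=\{1,2\}$, take these lists, best first:
\[
\begin{array}{|l|l||l|l|}
\hline
u_i&u_i',\ w_j'&u_i'&w_j,\ w_i,\ u_i\\ \hline
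w_i&u_i',\ w_i',\ u_j'&w_i'&u_j,\ w_i\\ \hline
\end{array}
\]
Let $\mu(v)=v'$ for every boy $v$. In the pact, $u_i$ is truthful and $w_i$ begins with $w_i',u_j'$. If $w_1$ defects alone, the play $w_1\to u_1'|u_1\to w_2'|w_2\to u_1'$ expels him. If $w_1$ and $w_2$ defect together, each displaced $u_i$ lands on a vacant girl, and both defectors get their first choices.
\end{exam}

Here each defector was needed to punish the other. The next definition excludes such circularity.

\begin{defi}
Let $b\notin K$. The \textit{test run} for $(K,b,g)$ under $R$ is the run of $R_K$ together with $b$, who lists only $g$. We say $K$ \textit{repels} $(b,g)$ if $b$ ends this run single. An order is \textit{deterring} under $R$ if $K_{k-1}$ repels $(b_k,g)$ for all $k$ and all $g\in U_{b_k}$.
\end{defi}

\begin{lemm}\label{safe}
(a) Suppose $K$ repels $(b,g)$ under $R$. Let $R'$ be a profile in which each $c\in K$ either declares $R_c$ or ends with the first girl of $R_c$. Then $b$ does not end with $g$ under $R'$.

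(b) If each $R_b$ begins with $\mu(b)$ and $R$ has a deterring order, then $R$ is a strictly strong equilibrium.
\end{lemm}
\begin{IEEEproof}
(a) Otherwise Lemma \ref{reject}, applied to $GS(R')$ and the profile of the test run, shows that $g$ does not reject $b$ in that run.

(b) Suppose a coalition deviates with a gain and no loss, and let $b_k$ be its earliest member who gains. Each $c\in K_{k-1}$ is either outside the coalition or ends with $\mu(c)$. By (a), $b_k$ does not end in $U_{b_k}$, a contradiction.
\end{IEEEproof}

The converse is the central step. Simultaneous defections start chains of rejections which may interfere with each other. We avoid following these chains by counting loads.

\begin{lemm}\label{ring}
A pact $Q$ for $\mu$ with no deterring order is not a strong equilibrium.
\end{lemm}
\begin{IEEEproof}
Start from $K=\emptyset$. While possible, add a boy $b$ such that $K$ repels $(b,g)$ for all $g\in U_b$. This stops at some $K\ne B$. Each $b\notin K$ then has a girl $g_b\in U_b$ whom he keeps in the test run for $(K,b,g_b)$.

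Let $\ell(h)$ be the number of boys of $K$ whom $\mu$ assigns to $h$. Begin the test run of $b$ with the first proposals of $K$, which produce the loads $\ell$. At its end all $|K|+1$ boys are matched. So exactly one girl, say $e(b)$, has her load increased, and by one.

We choose a nonempty $C\subseteq B\setminus K$ on which $e$ is injective, such that for every girl $h$
\begin{equation}\label{room}
\ell(h)+\mathbf 1_{e(C)}(h)+|\{c\notin K\cup C:\mu(c)=h\}|\le q_h .
\end{equation}
If some $e(b)$ has a free slot under $\mu$, take $C=\{b\}$. Otherwise every girl $h$ in the range of $e$ is full under $\mu$ while $\ell(h)<q_h$. Fix a boy $r(h)\notin K$ with $\mu(r(h))=h$, and let $C$ be a cycle of the map $b\mapsto r(e(b))$ on $B\setminus K$. This map permutes $C$, so $e$ is injective on $C$. Each girl in $e(C)$ has a $\mu$-partner in $C$, which gives (\ref{room}).

Let every $b\in C$ list only $g_b$, and first run the boys of $K\cup C$ alone. By (A), this run can be regarded as a continuation of the test run of any one member of $C$. So its final loads are at least $\ell+\mathbf 1_{e(C)}$. These bounds add up to $|K|+|C|$, the number of boys present. Hence they are attained and nobody present is single. In particular each $b\in C$ holds $g_b$.

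Now let the remaining boys propose to their $\mu$-partners. By (\ref{room}) this causes no rejection. Every member of $C$ has gained.
\end{IEEEproof}

It remains to connect deterring orders with hopeless men.

\begin{lemm}\label{transfer}
Suppose $R$ and $R'$ coincide once $U_c$ is deleted from the list of each boy $c$. Then they have the same deterring orders.
\end{lemm}
\begin{IEEEproof}
Take an order deterring under $R$. Assume inductively that its conditions for $b_1,\dots,b_{k-1}$ also hold under $R'$, and let $g\in U_{b_k}$. Consider the test runs for $(K_{k-1},b_k,g)$ under $R$ and under $R'$. By Lemma \ref{safe}(a), in neither of them does a boy $b_j$ with $j<k$ end in $U_{b_j}$. Deleting these sets from their lists makes the two profiles identical. By (B), $b_k$ is single in the second run as well as in the first. The other direction is symmetric.
\end{IEEEproof}

\begin{lemm}\label{ladder}
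Under a bluff $R$ for $\mu$, an order is deterring iff it is a ladder for $\mu$.
\end{lemm}
\begin{IEEEproof}
Let $T_k$ be $R_{K_k}$ with the list of $b_k$ cut just before $\mu(b_k)$, so that he lists exactly $U_{b_k}$.

Suppose the order is a ladder. Then $b_k$ ends single under $T_k$, since otherwise that run would be a finished run of $R_{K_k}$ leaving him in $U_{b_k}$. By (B), he stays single when his list is reduced to any one $g\in U_{b_k}$.

Suppose the order is deterring. By Lemma \ref{safe}(a), no $b_j$ with $j\le k$ ends in $U_{b_j}$ under $T_k$. In particular $b_k$ ends single. If all these sets are deleted, the boys of $K_{k-1}$ go straight to their $\mu$-partners. By (B), the loads under $T_k$ are thus those of $\mu$ restricted to $K_{k-1}$. So $\mu(b_k)$ has a free slot and has rejected nobody. The proposal of $b_k$ to her finishes the run of $R_{K_k}$, in which he is therefore hopeless.
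\end{IEEEproof}

\begin{theo}\label{pact}
For a pact $Q$ for $\mu$, the following are equivalent: (i) $Q$ is a strictly strong equilibrium; (ii) $Q$ is a strong equilibrium; (iii) $F(Q^+)=\mu$.
\end{theo}
\begin{IEEEproof}
Clearly (i) implies (ii). By Lemmas \ref{ring} and \ref{safe}(b), both are then equivalent to the existence of a deterring order under $Q$. By Lemmas \ref{transfer} and \ref{ladder}, such orders are exactly the ladders for $\mu$ under $Q^+$.
\end{IEEEproof}

An equilibrium need not be a pact, but other strictly strong equilibria give no new outcomes.

\begin{theo}\label{main}
A matching $\mu$ is enforceable iff it matches every boy and $\mu=F(R)$ for some bluff $R$ for $\mu$.
\end{theo}
\begin{IEEEproof}
Given such a bluff, move each $\mu(b)$ to the front. This gives a pact $Q$ with $Q^+=R$, and Theorem \ref{pact} applies.

Conversely, let $X$ be a strictly strong equilibrium with outcome $\mu$. If a boy $b$ were single, some girl $g$ would have a free slot. If he listed only $g$, then $\mu$ plus the pair $(b,g)$ would be stable, and he would gain by (B). So every boy is matched.

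Form a pact $Q$ by moving $\mu(b)$ to the front of $X_b$ and appending the missing girls in their true order. Suppose a coalition $S$ can deviate from $Q$ with a gain and no loss, producing a profile $Q'$ with outcome $\nu$. Enlarge $S$ to $S'$ by adding all boys $c$ with $\nu(c)=\mu(c)$. Let each $c\in S'$ list only $\nu(c)$, while the others declare $X$.

For $d\notin S'$ we have $\nu(d)\ne\mu(d)$. So every girl ahead of $\nu(d)$ in $X_d$ is ahead of $\nu(d)$ in $Q_d=Q'_d$. By Lemma \ref{reject}, all members of $S'$ obtain their $\nu$-partners. This is a deviation from $X$ with a gain and no loss, a contradiction. Thus $Q$ is strictly strong, and $F(Q^+)=\mu$ by Theorem \ref{pact}.
\end{IEEEproof}

Theorem \ref{pact} replaces the inspection of all coalitions by one computation.

\begin{algo}
Testing a pact $Q$ for $\mu$.
\end{algo}
\begin{algorithmic}[1]
\STATE For each $b$, copy $P_b$ down to $\mu(b)$ and append the other girls in the order of $Q_b$.
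\STATE Compute the farsighted stable matching of these lists.
\STATE Accept iff it equals $\mu$.
\end{algorithmic}

\textit{Correctness}: By Theorem \ref{pact}, an accepted pact is strictly strong, and a rejected pact admits a defection in which every defector gains.

\textit{Complexity Analysis}: In the marriage model, Steps 1 and 3 take $O(n^2)$ time, as does Step 2 by \cite{FZ,D}. This is linear in the input. For a rejected pact, the proof of Lemma \ref{ring} finds the defectors using $O(n^3)$ test runs.

\textit{Uniqueness}: In a profile with outcome $\mu$, consider the girls listed by $b$ whom he likes less than $\mu(b)$, in their listed order. If they form a possibly empty initial segment of his true list below $\mu(b)$, we say that he makes \textit{no threat}. So to threaten is to pass over a better fallback for a worse one. We obtain an equilibrium version of the uniqueness claim in \cite{D}. That $F(P)$ is enforceable is due to Bando \cite{B}.

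\begin{theo}\label{unique}
There is a strictly strong equilibrium in which nobody threatens, and every such equilibrium has outcome $F(P)$.
\end{theo}
\begin{IEEEproof}
Moving each boy's partner in $F(P)$ to the front of his true list gives a pact without threats, with $Q^+=P$. It is strictly strong by Theorem \ref{pact}. Conversely, if $b$ makes no threat in $X$, the pact built in the proof of Theorem \ref{main} has $Q^+_b=P_b$. If nobody threatens, the outcome is thus $F(Q^+)=F(P)$.
\end{IEEEproof}

\begin{exam}
This is Example 1 of \cite{D}, without its isolated couple.
\[
\begin{array}{|l|l||l|l|}
\hline
b_2&g_2,g_3,g_5,g_7&g_2&b_4,b_2,b_7\\ \hline
b_3&g_5,g_3&g_3&b_3,b_6,b_2,b_5,b_4\\ \hline
b_4&g_3,g_2&g_4&b_5\\ \hline
b_5&g_3,g_5,g_4&g_5&b_7,b_2,b_5,b_3\\ \hline
b_6&g_3,g_6&g_6&b_6,b_7\\ \hline
b_7&g_2,g_6,g_5&g_7&b_2\\ \hline
\end{array}
\]
Huang's method gives $b_2,\dots,b_7$ the girls $g_7,g_5,g_3,g_4,g_6,g_2$, which differs from $F(P)$. Now swap $g_6$ and $g_5$ in the list of $b_7$. This is the revenge mentioned in \cite{D}. The order $b_3,b_4,b_7,b_6,b_5,b_2$ becomes a ladder for Huang's matching, the round of $b_6$ being
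\[
b_6\to g_3|b_4\to g_2|b_7\to g_5|b_3\to g_3|b_6\to g_6 .
\]
So this one threat secures Huang's matching against all coalitions. By Theorem \ref{unique}, some threat is necessary.
\end{exam}

\section{ONE LIAR CAN GAIN EXACTLY AS MUCH AS ONE THREAT-MAKER}
Fix the girls' lists and slots, and let $E(P)$ be the set of enforceable matchings. A rule assigning a set of matchings to each $P$ is \textit{Maskin monotonic} if a chosen matching remains chosen whenever $P$ changes so that no set $U_b$ acquires a new element. In the terminology of Sen \cite{Sen}, the next theorem identifies $E$ as the minimal monotonic extension of $F$.

\begin{theo}\label{mono}
$E$ is the smallest Maskin monotonic rule which always chooses $F(P)$.
\end{theo}
\begin{IEEEproof}
Shrinking the sets $U_b$ creates no profitable deviation, so $E$ is monotonic. It contains $F$ by Theorem \ref{unique}. If $\mu\in E(P)$, then $\mu=F(R)$ for a bluff $R$, which has the same sets $U_b$ as $P$. Any monotonic rule containing $F$ therefore chooses $\mu$ at $P$.
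\end{IEEEproof}

The same reasoning gives an invariance property, related to those studied in \cite{S}.

\begin{lemm}\label{shrink}
Let $R,R'$ be complete and $F(R)=\nu$. Suppose that, for every $c$, the girls after $\nu(c)$ in $R_c$ are also after $\nu(c)$ in $R'_c$, in the same relative order. Then $F(R')=\nu$.
\end{lemm}
\begin{IEEEproof}
Let $Q$ be $R'$ with the $\nu$-partners moved to the front. If $R$ is taken as the true profile, then $Q^+=R$, so $Q$ is strictly strong. It remains so if $R'$ is taken as true, since the sets $U_c$ only shrink. In that case $Q^+=R'$, and Theorem \ref{pact} gives $F(R')=\nu$.
\end{IEEEproof}

A liar may falsify his whole list, while a bluff alters only its lower part. This extra freedom does not help him.

\begin{theo}\label{liar}
Fix a boy $b$. His best partner in $F(L,P_{-b})$, over all complete lists $L$, equals his best partner over all strictly strong equilibria in which no other boy threatens.
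\end{theo}
\begin{IEEEproof}
By the proof of Theorem \ref{unique}, the outcome of any such equilibrium has the form $F(L,P_{-b})$.

Conversely, let $g$ be the best girl he can get by a list $L$. By Lemma \ref{shrink} we may assume that $L$ begins with $g$. Let $L'$ follow $P_b$ down to $g$ and then list the other girls in the order of $L$. Put $\mu=F(L',P_{-b})$. By the choice of $g$, the girl $\mu(b)$ is not before $g$ in $L'$. So the girls after $\mu(b)$ in $L'$ are after her in $L$, in the same order. Lemma \ref{shrink} gives $F(L,P_{-b})=\mu$, and hence $\mu(b)=g$. Thus $(L',P_{-b})$ is a bluff for $\mu$. Moving the partners to the front gives, by Theorem \ref{pact}, a strictly strong equilibrium in which only $b$ may threaten.
\end{IEEEproof}

\section{THE FARSIGHTED STABLE MATCHING CAN NEED LONGER LISTS THAN TOP TRADING CYCLES}
From now on we work in the marriage model, and write $\nu(g)$ for the partner of a girl. Her \textit{temperature} \cite{D} is the quality of that partner, and it never falls during a run. Enforceability can be expressed through temperatures, without reference to declared lists.

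\begin{theo}\label{temp}
A perfect matching $\mu$ is enforceable iff there are an order $b_1,\dots,b_n$ and perfect matchings $\nu_0=\mu,\nu_1,\dots,\nu_n$ such that, for every $k\ge1$:
\begin{itemize}
\item[(i)] no girl prefers her partner in $\nu_{k-1}$ to her partner in $\nu_k$;
\item[(ii)] $\nu_k(b_j)=\mu(b_j)$ for all $j\ge k$;
\item[(iii)] every $g\in U_{b_k}$ lies in $\mu(K_{k-1})$ and prefers $\nu_k(g)$ to $b_k$.
\end{itemize}
In that case it is a strictly strong equilibrium for each $b$ to list only $\nu_0(b),\dots,\nu_n(b)$, omitting repetitions.
\end{theo}
\begin{IEEEproof}
If $\mu$ is enforceable, take a bluff $R$ with a ladder for $\mu$. By (A), the run of $R_{K_k}$ occupies all $k$ girls of $\mu(K_k)$, and hence no others. Extend its outcome by $\mu$ to obtain $\nu_k$. Then (ii) holds, and (i) follows from (A). Every $g\in U_{b_k}$ rejects $b_k$ in that run and differs from $\mu(b_k)$, which gives (iii).

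Conversely, take the stated lists, $K=K_{k-1}$ and $g\in U_{b_k}$. By (ii), $\nu_j(K)=\mu(K)$ for all $j\le k$. If $c\in K$ lists $h$ ahead of $\nu_k(c)$, then $h=\nu_j(c)$ for some $j<k$. So $\nu_k(h)\in K$, and $h$ prefers him to $c$ by (i). Together with (iii), this shows that $\nu_k$ restricted to $K$ is stable for the profile of the test run for $(K,b_k,g)$. By (B), $b_k$ ends that run single. The order is deterring, and Lemma \ref{safe}(b) applies.
\end{IEEEproof}

A useful special case needs at most two girls per list. Let $\sigma$ be a perfect matching which every girl likes at least as much as $\mu$. Suppose the boys are split into ordered blocks $C_i$ with $\sigma(C_i)=\mu(C_i)$. Suppose also that each $g\in U_b$ is matched to a block before that of $b$, and prefers $\sigma(g)$ to $b$. Order the boys by blocks, and let $\nu_k$ equal $\sigma$ on the blocks before that of $b_k$ and $\mu$ elsewhere. Then (i)--(iii) hold.

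Huang's matching is of this kind, with $\sigma=GS(P)$ and the top trading cycles as blocks, in order of removal. Each boy gets his best remaining girl, and the conditions on the girls follow from the stability of $\sigma$ (compare \cite{B,DM}). The same special case shows how completely uniqueness can fail under threats.

\begin{exam}
There are boys $c_i,t_i$ and girls $g_i,t_i'$ for $1\le i\le m$. Every $c_i$ begins his list with $g_1,\dots,g_m$, and $t_i$ begins with $t_i'$. Girl $g_i$ begins with $t_i,c_1,\dots,c_m$, and $t_i'$ ranks $t_i$ last. Both $GS(P)$ and $F(P)$ pair $c_i$ with $g_i$ and $t_i$ with $t_i'$.

For any permutation $\pi$, give $g_i$ to $c_{\pi(i)}$ instead. Take the blocks $\{t_i,c_{\pi(i)}\}$ and let $\sigma$ swap the partners within each. So all $m!$ of these matchings are enforceable. In particular, threats can push $c_1$ from his first choice to his $m$-th, and lift the hopeless $c_m$ from his $m$-th to his first.
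\end{exam}

The farsighted stable matching needs no threats, but it may need many fallbacks, even to deter single defectors.

\begin{theo}\label{long}
For every $m\ge1$ there is an instance with $n=3m+1$ in which every Nash equilibrium with outcome $F(P)$ contains a list of at least $m+1$ girls.
\end{theo}
\begin{IEEEproof}
The boys are $a$ and $u_i,w_i,t_i$ for $1\le i\le m$, with one girl $v'$ for each boy $v$. In the table, $w_0'$ means $a'$ and $u_{m+1}$ is omitted.
\[
\begin{array}{|l|l||l|l|}
\hline
a&a',u_1',\dots,u_m'&a'&u_1,\ a\\ \hline
u_i&u_i',\ w_{i-1}'&u_i'&t_i,\ a,\ w_i,\ u_i\\ \hline
w_i&u_i',\ w_i',\ t_i'&w_i'&u_{i+1},\ w_i\\ \hline
t_i&t_i',\ u_i'&t_i'&w_i,\ t_i\\ \hline
\end{array}
\]
First introduce $a$ and all $u_i,t_i$, whose first choices are distinct. Then introduce $w_1,\dots,w_m$. The round of $w_1$ is $w_1\to u_1'|u_1\to a'|a\to u_1'|w_1\to w_1'$. For $i>1$ it is
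\begin{multline*}
w_i\to u_i'|u_i\to w_{i-1}'|w_{i-1}\to t_{i-1}'|\\
t_{i-1}\to u_{i-1}'|a\to u_i'|w_i\to w_i'.
\end{multline*}
Each newcomer ends as the sole proposer to his girl. So this order is a ladder, and $F(P)$ pairs every $v$ with $v'$.

Let $X$ be a Nash equilibrium with this outcome, and suppose $X_a$ omits some $u_i'$. Let $w_i$ deviate by listing only $u_i'$. He must be rejected, so $t_i$ proposes to $u_i'$. Since $F(P)$ is stable for $X$ and $u_i'$ prefers $t_i$ to $u_i$, boy $t_i$ lists $t_i'$ before $u_i'$. So $t_i'$ has rejected him. This requires a proposal to her from $w_i$, which is not made. Hence $X_a$ contains all of $a',u_1',\dots,u_m'$.
\end{IEEEproof}

\section{TWO ACCOMPLICES MAKE ENFORCEABILITY NP-COMPLETE}
Algorithm 1 tests a given pact. We now ask whether a given perfect matching $\mu$ has any pact which passes the test. Adapting the term of \cite{H}, call $b$ an \textit{accomplice} if some $g\in U_b$ prefers him to $\mu(g)$, that is, if he belongs to a blocking pair.

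\begin{theo}\label{hard}
In the marriage model, enforceability is decidable in polynomial time for matchings with at most one accomplice. It is NP-complete in general, and already for matchings with exactly two accomplices.
\end{theo}
\begin{IEEEproof}
Draw an arc from $b$ to $c$ when $\mu(c)\in U_b$. By condition (iii) of Theorem \ref{temp}, all arcs must point backwards in the order, so this digraph must be acyclic. For a boy who is not an accomplice, the rest of (iii) follows from (i). So with no accomplices acyclicity suffices, taking all $\nu_k=\mu$.

Suppose the digraph is acyclic and $y$ is the only accomplice. Let $Y$ consist of $y$ and all boys with a path to him. We claim that $\mu$ is enforceable iff some perfect matching $\nu$ agrees with $\mu$ on $Y$, is at least as good as $\mu$ for every girl, and gives every $g\in U_y$ a partner better than $y$. For necessity take $\nu=\nu_k$, where $b_k=y$. For sufficiency put $B\setminus Y$ first, then $y$, then the rest of $Y$, with all arcs pointing backwards. Use $\mu$ before $y$ and $\nu$ from $y$ onwards. The existence of $\nu$ is a bipartite matching problem.

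Theorem \ref{temp} places the general problem in NP. For hardness we reduce from 3-SAT. Create boys $y$ and $z$, a boy $x$ for each variable, a boy $e_\lambda$ for each of its two literals $\lambda$, a boy $c$ for each clause, and a boy $o$ for each occurrence of a literal in a clause. Each boy $v$ has a girl $v'=\mu(v)$.

If the literal $\lambda$ of $x$ has occurrences $o_1,\dots,o_r$, its \textit{ring} is the cyclic sequence $x,o_1,\dots,o_r,e_\lambda$. For $v\ne x$ on this ring, let $p(v)$ be his predecessor. The girls' lists begin as follows.
\[
\begin{array}{|l|l|}
\hline
x'&e_x,\ e_{\bar x},\ y,\ x\\ \hline
e_\lambda'&p(e_\lambda),\ e_\lambda\\ \hline
o'\ \ (o\text{ in clause }c)&p(o),\ c,\ o\\ \hline
c'&\text{the occurrences in }c,\ z,\ c\\ \hline
y'&y\\ \hline
z'&z\\ \hline
\end{array}
\]
Choose the boys' lists so that $U_y$ consists of all the $x'$, $U_z$ consists of all the $c'$, and $U_c=\{y'\}$ for each clause. All other sets $U_v$ are empty. The accomplices are exactly $y$ and $z$.

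Suppose the formula has a satisfying assignment. Obtain $\nu$ from $\mu$ by moving each boy on the ring of a false literal to the girl of his successor. Obtain $\nu^*$ from $\nu$ by swapping, for each clause $c$, the partners of $c$ and of one true occurrence in $c$. Neither step hurts a girl. Each $x'$ prefers $\nu(x')$ to $y$, and each $c'$ prefers $\nu^*(c')$ to $z$. Order the boys on rings first, then $y$, then the clauses, then $z$. Use $\mu$ before $y$, $\nu$ from $y$ through the clauses, and $\nu^*$ at $z$. Conditions (i)--(iii) hold.

Conversely, take an order and matchings as in Theorem \ref{temp}. By (iii), $y$ precedes the clauses, which precede $z$. Let $\nu$ and $\nu^*$ be the matchings at the positions of $y$ and $z$. By (ii), $\nu(c)=c'$ for every clause. By (iii), for each variable $x$ we have $\nu(x')=e_\lambda$ for one of its literals $\lambda$. Declare that literal false.

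By (i), $e_\lambda'$ must now hold $p(e_\lambda)$. Likewise, whenever an occurrence $o$ has left $o'$, she must hold $p(o)$, since her clause boy is unavailable. Going backwards along the ring, $\nu$ matches every occurrence of $\lambda$ to the girl of his successor. That girl ranks him first, so by (i) she keeps him in $\nu^*$. But by (iii), every $c'$ is matched in $\nu^*$ to an occurrence in $c$. That occurrence is therefore not false, and every clause is satisfied.
\end{IEEEproof}

\section{Conclusion}
When threats are binding and girls are not strategic, the strictly strong equilibrium outcomes are exactly the farsighted stable matchings of bluffs. Without threats only one outcome remains. With them there can be factorially many, and recognizing them is NP-complete, although a given pact is easy to test.

For pacts, strong and strictly strong equilibria coincide. For other profiles they do not: truthful play is strong \cite{DF} even when its outcome is inefficient. We leave open the description of all strong equilibrium outcomes.

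\end{document}
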